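# How Many Convex Programs Does Model Updating with Stability Guarantees Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghanipoor, Murguia, Mohajerin Esfahani and van de Wouw update a prior model by least squares under a stability constraint. Their constraint modification approach replaces this constraint by a convex one with a few tuning scalars. We study how far any approach of this type can be improved when the whole $n\times n$ state matrix is updated and the convex constraints are fixed before the uncertainty data are seen. For $n\ge3$, relative accuracy $\varepsilon$ requires at least $(c/\varepsilon)^{\lfloor (n-1)^2/2\rfloor}$ convex programs, where $c>0$ is an absolute constant. This holds for linear models, and for globally and locally Lipschitz models once sufficiently large state matrices are admitted. For linear models, $\varepsilon^{-(n-1)^2/2}$ programs suffice, up to logarithmic factors and a constant depending on $n$. The exponent is thus exact for odd $n$. For even $n$, a gap of $1/2$ remains, which closes for underdamped systems. We also show that every semialgebraic constraint modification with fewer than $n(n-1)/2$ tuning scalars has unbounded loss on noise-free data. For linear models, this number of scalars removes the loss entirely.

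## 1. Introduction

A model derived from first principles is often corrected by a term fitted to data, and the corrected model should remain stable. In [1], this task is posed as a least-squares problem with a Lyapunov constraint. The constraint is not convex. One remedy in [1], called *constraint modification*, keeps the cost and imposes a convex sufficient condition that contains a few tuning scalars. The experiments in [1] show a loss of accuracy when stability is enforced. The authors call this the price of stability and suggest non-convexity as its cause.

One may hope to remove the loss of a constraint modification with sharper matrix inequalities, more slack variables, or a longer list of programs. This paper determines what such an improvement costs, whichever inequalities are used.

*Existing Literature:* Convex sufficient conditions for stability are common in identification [2] and fixed-order control [3], and general inner approximations of stability regions are developed in [4]. For the nearest stable matrix problem, successive convex approximations are used in [5]. The closest construction to ours is due to Noferini and Poloni [6], who reduce that problem to a search over the orthogonal factor of a Schur form. Our upper bounds start from their parametrization. Its real $2\times2$ blocks are still non-convex, and additional arguments are needed to reach the sharp exponent. Counting the variables that must be fixed to make a problem convex is a familiar idea for bilinear matrix inequalities [7].

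On the negative side, static output feedback stabilization is NP-hard [8, 9], and obstructions to exact formulations by linear matrix inequalities (LMIs) are studied in [10]. The midpoint lemma of [11] bounds the number of convex pieces of a general set. We know of no earlier result giving the growth rate of this number for stable matrices. Our lower bound uses a cubic, quantitative version of the trace orthogonality that Mathes, Omladič and Radjavi [12] applied to spaces of nilpotent matrices.

The contributions, all for updates of the whole state matrix, are the following.

(a) ***Lower Bound on the Number of Programs:*** For $n\ge3$, relative accuracy $\varepsilon$ requires $(c/\varepsilon)^{\lfloor (n-1)^2/2\rfloor}$ convex programs of any size (Theorem 3.1). For Lipschitz models, the admitted state matrices must be sufficiently large, depending on $\varepsilon$.

(b) ***Matching Constructions:*** For linear models, the bound is attained for underdamped systems, up to the value of $c$. For all stable systems, the exponent $(n-1)^2/2$ is achievable, and it is optimal for odd $n$ (Theorem 3.2).

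(c) ***Number of Tuning Scalars:*** A semialgebraic family of programs needs $n(n-1)/2$ scalars for bounded loss. This number is exact for linear models and within $n$ of the optimum for Lipschitz models (Theorems 4.1 and 4.2).

**Notation:** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The set of real $n\times n$ Hurwitz matrices is $\mathcal H$. Its subset $\mathcal H_u$ of *underdamped* matrices consists of those with at most one real eigenvalue, counted with multiplicity. The letters $c,C$ denote positive absolute constants, and $C_n$ depends only on $n$. Their values may change between formulas. We set
$$
m=\lfloor n/2\rfloor,\qquad \iota=n-2m,\qquad p=\frac{n(n-1)}2,\qquad d=p-m=\Big\lfloor\frac{(n-1)^2}{2}\Big\rfloor .
$$

## 2. Problem Formulation

We take the extended model of [1] with an unstructured update, that is, with $S_{\eta_l}=V_\eta=I_n$:
$$
\dot x=Ax+B_uu+S_g\,g(V_gx,u)+\Theta_lx+B_lu+\Theta_nh(x,u).
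$$
The parameters are $\theta=(\Theta_l,B_l,\Theta_n)$, and the updated state matrix is $X=X(\theta)=A+\Theta_l$. Given samples $(x_i,u_i)$ and uncertainty labels $\hat\eta_i$, the cost is
$$
J(\theta)=\sum_i\|\Theta_lx_i+B_lu_i+\Theta_nh(x_i,u_i)-\hat\eta_i\|^2 .
$$

### 2.1. Model Classes

Let $l_{g_x},l_{g_u},l_{h_x},l_{h_u}$ be the Lipschitz constants of $g$ and $h$. For $\bar l_{h_x}>0$, put $\bar l_{h_u}=\bar l_{h_x}l_{h_u}/l_{h_x}$ and
$$
\Delta=X^\top P+PX+(l_{g_x}+l_{g_u})PS_gS_g^\top P+(\bar l_{h_x}+\bar l_{h_u})P^2+l_{g_x}V_g^\top V_g+\bar l_{h_x}I .
$$
The problems in [1] minimize $J$ over a set $\mathcal F$ that depends on the model class.

1. **Linear class.** The functions $g,h$ are absent, and $X\in\mathcal H$.
2. **Globally Lipschitz class.** There are $P\succ0$ and $\bar l_{h_x}>0$ with $l_{h_x}\|\Theta_n\|\le\bar l_{h_x}$ and $\Delta\prec0$.
3. **Locally Lipschitz class.** There are $P\succ0$, $\bar l_{h_x}>0$ and $0\le\alpha\le\beta$ with $l_{h_x}\|\Theta_n\|\le\bar l_{h_x}$, $P\succeq F$ and
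$$
\begin{bmatrix}\Delta+\beta P&P(B_u+B_l)\\ \star&(l_{g_u}+\bar l_{h_u})I-\alpha U\end{bmatrix}\preceq0 .
$$
Here $F\succeq0$ and $U$ define the state and input ellipsoids. We assume $U\succ0$.

A matrix $X$ is *certified* if $(X-A,0,0)\in\mathcal F$. The lower bounds use only two properties of $\mathcal F$.

**Lemma 2.1 (Common Properties).** *In each class, $X(\theta)\in\mathcal H$ for all $\theta\in\mathcal F$. Moreover, for every $\kappa\ge1$ there is $\sigma(\kappa)>0$ such that $X$ is certified whenever*
$$
X^\top P+PX\preceq-\sigma(\kappa)I\quad\text{for some }\ \kappa^{-1}I\preceq P\preceq\kappa I .
$$

***Proof:*** The linear case is immediate. In the other classes, the constraints imply $X^\top P+PX\prec0$, which gives the first claim.

For the second claim, take $\bar l_{h_x}=1$. In the local class, also multiply $P$ by $\kappa(1+\|F\|)$ and take $\alpha=\beta$ with $\alpha U\succeq(1+l_{g_u}+\bar l_{h_u})I$. By a Schur complement, it then suffices that $\Delta+\beta P+PB_uB_u^\top P\prec0$. In both classes, all terms other than $X^\top P+PX$ are bounded in terms of $\kappa$ and the prior model, so a large $\sigma(\kappa)$ dominates them. ∎

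### 2.2. Problem Settings

**Definition 1 (Constraint Modification).** A constraint modification is a family $(\mathcal C_\tau)_{\tau\in\mathcal T}$ of convex subsets of $\mathcal F$ that does not depend on the labels $\hat\eta_i$. It has $K$ *programs* if $|\mathcal T|=K$. It has $k$ *tuning scalars* if $\mathcal T$ is a semialgebraic set of dimension $k$ and $\{(\tau,\theta):\theta\in\mathcal C_\tau\}$ is semialgebraic.

The user minimizes $J$ over $\mathcal C_\tau$ and may choose $\tau$ with full knowledge of the data. Projections of convex sets are convex, so any number of Lyapunov and slack variables is allowed.

**Assumption 1 (Excitation).** The regressors $\phi_i=(x_i,u_i,h(x_i,u_i))$ satisfy $\sum_i\phi_i\phi_i^\top\succeq\operatorname{diag}(I_n,0)$.

For a certified matrix $X_s$, let $D(X_s)$ be the noise-free data set with labels $\hat\eta_i=(X_s-A)x_i$. The minimum of $J$ over $\mathcal F$ is then zero, so any positive cost is caused by the convexification. Assumption 1 gives
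$$
J(\theta)\ge\|X(\theta)-X_s\|_F^2 . \tag{1}
$$

**Definition 2 (Accuracy).** A constraint modification is $(\varepsilon,R)$-accurate on $\mathcal S\subseteq\mathcal H$ if, for every certified $X_s\in\mathcal S$ with $\|X_s\|\le R$, some $\theta\in\bigcup_\tau\mathcal C_\tau$ has $J(\theta)\le n\varepsilon^2R^2$ on $D(X_s)$.

Since $\|X_s\|_F^2\le nR^2$, the number $\varepsilon$ is a relative error.

**Problem Setting 1 (Number of Programs).** Find the least number of programs in an $(\varepsilon,R)$-accurate constraint modification.

**Problem Setting 2 (Number of Tuning Scalars).** Find the least number of tuning scalars for which the best attainable cost on $D(X_s)$ is bounded over all certified $X_s$.

## 3. Number of Convex Programs

### 3.1. Lower Bound for All Model Classes

**Theorem 3.1 (Necessary Number of Programs).** *Let $n\ge3$ and $0<\varepsilon\le1$. Consider any of the three model classes under Assumption 1. There is $R_0\ge0$ such that, for $R>R_0$, every constraint modification with $K$ programs that is $(\varepsilon,R)$-accurate on $\mathcal H_u$ satisfies*
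$$
K\ge(c/\varepsilon)^{d}.
$$
*In the linear class, $R_0=0$. In the Lipschitz classes, $R_0$ depends on $\varepsilon$ and on the matrices and constants defining $\mathcal F$.*

***Proof:*** See Appendix B. ∎

The obstruction comes from lightly damped systems. If a Hurwitz matrix has small trace, all its eigenvalues are near the imaginary axis, so the trace of its cube is also small. On a convex set, polarization turns this into a bound on a bilinear form of high rank. The set must therefore have small volume.

**Remark 1 (Integer Variables).** The same bound holds with $K=6^s$ for any mixed-integer convex inner approximation of $\mathcal F$ with $s$ integer variables, bounded or not. Following the parity argument of [11], group the feasible points by their integer part modulo 6. Averages of two or three points of one group are feasible, and Lemma B.3 needs nothing more. Hence $s\ge d\log_6(c/\varepsilon)$.

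### 3.2. Construction for the Linear Model Class

Write a real $2\times2$ matrix as
$$
M(t,w,z)=\begin{bmatrix}-t+z_1&w+z_2\\-w+z_2&-t-z_1\end{bmatrix},\qquad z=(z_1,z_2).
$$
Its determinant is $t^2+w^2-\|z\|^2$, and its eigenvalues are $-t\pm\sqrt{\|z\|^2-w^2}$. Conjugation by a rotation preserves $t$, $w$ and $\|z\|$. Conjugation by a reflection reverses the sign of $w$. Define
$$
\mathcal K=\{t>0,\ w>\|z\|\},\qquad
\mathcal K_\psi=\{t>0,\ t+w\sinh\psi>\|z\|\cosh\psi\}.
$$
These convex cones consist of Hurwitz matrices. For $\mathcal K_\psi$, this follows from $t+w\sinh\psi\le\sqrt{t^2+w^2}\cosh\psi$.

A *Schur cone* is a set $\{QBQ^\top\}$ in which $Q$ is a fixed orthogonal matrix and $B$ ranges over block upper triangular matrices. Each diagonal block is confined to one fixed set of the following types:

- the interval $(-\infty,0)$;
- the cone $\mathcal K$, or a cone $\mathcal K_\psi$;
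- a cone $\{Y\in\mathbb R^{3\times3}:Y^\top P+PY\prec0\}$ with fixed $P\succ0$.

A Schur cone is a convex subset of $\mathcal H$. It is described by linear equations and strict LMIs of size at most three.

**Theorem 3.2 (Sufficient Number of Programs).** *Let $n\ge3$ and $0<\varepsilon\le1/2$.*

*(i) There are at most $(C/\varepsilon)^d$ Schur cones whose union contains, for every $X\in\mathcal H_u$, a matrix $X'$ with $\|X'-X\|\le\varepsilon\|X\|$.*

*(ii) There are at most $C_n\,\varepsilon^{-(n-1)^2/2}\log^{2n}(1/\varepsilon)$ Schur cones with the same property for every $X\in\mathcal H$.*

***Proof:*** See Appendix C. ∎

On any data set, replacing $X$ by $X'$ increases $\sqrt J$ by at most $\varepsilon\|X\|(\sum_i\|x_i\|^2)^{1/2}$. The two theorems therefore give the following answer to Problem Setting 1.

**Corollary 3.3 (Optimal Exponent).** *Consider the linear class with $n\ge3$, where $x_1,\dots,x_n$ is the standard basis and $u_i=0$. Fix $R>0$. Let $K_u(\varepsilon)$ and $K(\varepsilon)$ be the least numbers of programs for $(\varepsilon,R)$-accuracy on $\mathcal H_u$ and $\mathcal H$. For $0<\varepsilon\le1/2$,*
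$$
(c/\varepsilon)^d\le K_u(\varepsilon)\le(C/\varepsilon)^d,\qquad
(c/\varepsilon)^d\le K(\varepsilon)\le C_n\,\varepsilon^{-(n-1)^2/2}\log^{2n}(1/\varepsilon).
$$
*In particular, for odd $n$, $\log K(\varepsilon)/\log(1/\varepsilon)\to(n-1)^2/2$ as $\varepsilon\to0$.*

## 4. Number of Tuning Scalars

An exact line search examines infinitely many programs, so Theorem 3.1 does not settle Problem Setting 2. The obstruction here comes from systems with widely separated real poles.

**Theorem 4.1 (Unbounded Loss with Few Scalars).** *Let $n\ge2$, and consider any of the three model classes under Assumption 1. Suppose that a constraint modification has fewer than $n(n-1)/2$ tuning scalars. Then, for every $\rho>0$, there is a certified $X_s$ such that, on $D(X_s)$,*
$$
\min_{\theta\in\mathcal F}J(\theta)=0,\qquad J(\theta)>\rho^2\quad\text{for all }\tau\in\mathcal T,\ \theta\in\mathcal C_\tau .
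$$

***Proof:*** See Appendix D. ∎

**Theorem 4.2 (Lossless Constraint Modification).** *In the linear class, there is a constraint modification with $n(n-1)/2$ tuning scalars whose union is $\mathcal F$. In the Lipschitz classes, $n(n+1)/2$ scalars suffice.*

***Proof:*** In the linear class, take $\mathcal T=O(n)\times\{0,\dots,m\}$, which has dimension $p$. Assign to $(Q,j)$ the Schur cone with factor $Q$, with $j$ leading blocks in $\mathcal K$, and with $n-2j$ negative scalar blocks. Every Hurwitz matrix has a real Schur form with its non-real eigenvalues first. Its $2\times2$ blocks satisfy $|w|>\|z\|$, and sign changes of basis vectors make each $w$ positive. These cones therefore cover $\mathcal H$.

In the Lipschitz classes, take $\tau=P$, as in the sequential method of [1, Sec. 5]. For fixed $P$, the constraints are jointly convex in $(\theta,\bar l_{h_x},\alpha,\beta)$. ∎

## 5. Case Study

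We apply the results to the programs of [1], with an unstructured update.

The globally Lipschitz program [1, Thm. 4.2] has two tuning scalars, $\bar l_{h_x}$ and $\bar\gamma$. The locally Lipschitz program [1, Thm. 4.1] has two more, $\beta$ and $\mu_3$. By Theorem 4.1, their loss is unbounded for $n\ge3$ and $n\ge4$, respectively. The same holds for any semialgebraic replacement with equally few scalars.

In the linear case, the constraint in [1, Thm. 4.2] asks for a matrix $Q\succ0$ with
$$
\begin{bmatrix}AQ+QA^\top&\Theta_l+\bar\gamma Q\\ \star&-2\bar\gamma I\end{bmatrix}\prec0 .
$$
A congruence by $\operatorname{diag}(\bar\gamma^{1/2}I,\bar\gamma^{-1/2}I)$ and the substitution $Q'=\bar\gamma Q$ eliminate $\bar\gamma$. This is therefore a single program. For $n\ge3$, it cannot reach any relative accuracy below the constant $c$ of Theorem 3.1.

For order $n=8$, an unstructured linear update needs exactly 28 tuning scalars, and the exponent of the number of programs lies between 24 and 24.5. The roll plane model of [1] has this order, but its uncertainty has only two channels. Our lower bounds do not apply to an update restricted to those channels.

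**Remark 2 (Scope).** The bounds measure what a fixed family of convex constraints discards. They are not running-time bounds for algorithms that construct constraints from the data. They also do not cover the cost modification approach of [1], whose change of variables is nonlinear.

## 6. Conclusion

For unstructured linear model updating, a lossless constraint modification needs exactly $n(n-1)/2$ tuning scalars. For $n\ge3$, the number of programs needed for accuracy $\varepsilon$ has exponent $\lfloor(n-1)^2/2\rfloor$ when $n$ is odd or the systems are underdamped. Both lower bounds extend to the Lipschitz classes, the second for sufficiently large state matrices. We have not closed the gap of $1/2$ in the exponent for even $n$, or the gap of $n$ scalars in the Lipschitz classes.

## Appendix A. Standard Results

**(F1) Weyl's inequality** [13]. The product of the $q$ largest singular values of a square matrix is at least the modulus of the product of any $q$ of its eigenvalues, counted with multiplicity.

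**(F2) Blaschke–Santaló and Brunn** [14]. An origin-symmetric convex body $\mathcal B\subset\mathbb R^q$ and its polar satisfy $\operatorname{vol}(\mathcal B)\operatorname{vol}(\mathcal B^\circ)\le(2\pi e/q)^q$. Among the sections of $\mathcal B$ parallel to a given subspace, the central one has the largest volume.

**(F3) Norm of a random matrix** [15]. An $n\times n$ matrix with independent mean-zero entries in $[-1,1]$ has norm at most $C\sqrt n$ with probability at least $1/2$.

**(F4) The Haussler–Welzl net theorem** [16], applied to polyhedra. For every Borel probability measure on $\mathbb R^6$ and $0<r\le1/2$, some set of at most $Cr^{-1}\log(1/r)$ points meets every intersection of twelve half-spaces that has measure at least $r$.

**(F5) Semialgebraic maps** [17]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on an open dense semialgebraic subset. There its derivative is semialgebraic and has rank at most the dimension of the image.

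## Appendix B. Proof of Theorem 3.1

We construct a set of lightly damped matrices with large volume, and show that one convex set approximates only a small part of it. Factors $n^{O(n)}$ are absorbed into $C^{n^2}$.

**Lemma B.1 (Cubic Trace).** *Let $Y\in\mathbb R^{n\times n}$ satisfy $\|Y\|\le1$, $|\operatorname{tr}Y|\le n\varepsilon$ and $\|Y-Z\|_F\le\varepsilon\sqrt n$ for some $Z\in\mathcal H$. Then $|\operatorname{tr}(Y^3)|\le15n\varepsilon$.*

***Proof:*** Use a unitary basis in which $Z$ is upper triangular, and put $E=Y-Z$. The strictly lower triangular part $L$ of $Y$ equals that of $E$, so $\|L\|_F\le\varepsilon\sqrt n$.

The diagonal entries $y_a$ of $Y$ satisfy $|y_a|\le1$ and $\operatorname{Re}y_a\le|E_{aa}|$. Hence
$$
\sum_a|\operatorname{Re}y_a|\le2\sum_a|E_{aa}|-\operatorname{tr}Y\le3n\varepsilon .
$$
Since $|\operatorname{Re}(y_a^3)|\le3|\operatorname{Re}y_a|$ and $Y-L$ is triangular, we get $|\operatorname{Re}\operatorname{tr}((Y-L)^3)|\le9n\varepsilon$. As $\operatorname{tr}(L^3)=0$,
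$$
\operatorname{tr}((Y-L)^3)=\operatorname{tr}(Y^3)-3\operatorname{tr}(Y^2L)+3\operatorname{tr}(YL^2).
$$
By Cauchy–Schwarz, the last two traces have modulus at most $n\varepsilon$ and $n\varepsilon^2$. The claim follows from $\varepsilon\le1$. ∎

**Lemma B.2 (Lightly Damped Matrices).** *There is a compact set $\mathcal G\subset\mathcal H_u$ with*
$$
\operatorname{vol}(\mathcal G)\ge c^{n^2}n^{-n^2/2}\varepsilon^{m+\iota}
$$
*such that every $X\in\mathcal G$ has $\|X\|\le1$ and eigenvalues $\lambda_1,\dots,\lambda_n$ satisfying*
$$
-\varepsilon\le\operatorname{Re}\lambda_a<0,\qquad|\operatorname{Im}\lambda_a-\operatorname{Im}\lambda_b|\ge\frac{|a-b|}{8n}. \tag{2}
$$

***Proof:*** Use $m$ blocks of size two, followed by a scalar block if $n$ is odd. The strictly block upper triangular matrices form a space of dimension $d$. Let $\mathcal G$ consist of the matrices $X=LBL^{-1}$ with the following factors.

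- $L-I$ is strictly block lower triangular, with norm at most $1/3$.
- $B$ is block upper triangular, and its strictly block upper part has norm at most $1/8$.
- For $j\le m$, $B_{jj}=M(t_j,w_j,z_j)$ with $t_j\in[\frac\varepsilon{16},\frac\varepsilon8]$, $w_j\in[\frac{4j-1}{16n},\frac{4j}{16n}]$ and $\|z_j\|\le\frac1{16n}$.
- The scalar block, if present, lies in $[-\frac\varepsilon8,-\frac\varepsilon{16}]$.

Then $\|B\|\le1/2$ and $\|L\|\|L^{-1}\|\le2$. The eigenvalues of $B_{jj}$ have imaginary parts of modulus in $[\frac{4j-2}{16n},\frac{4j}{16n}]$. Ordering all eigenvalues by imaginary part gives (2). Since $(a-1)!\,(n-a)!\ge(n/2e)^{n-1}$, we also have
$$
\prod_{a\ne b}\frac{|a-b|}{8n}\ge(16e)^{-n^2}. \tag{3}
$$

The map $(L,B)\mapsto X$ is injective. Indeed, $X$ determines the spectrum of each diagonal block. It therefore determines the invariant subspaces spanned by the leading block columns of $L$, and these determine $L$.

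We compute the Jacobian as for the Schur decomposition in random matrix theory [18]. With $\Omega=L^{-1}\mathrm dL$,
$$
L^{-1}(\mathrm dX)L=\mathrm dB+\Omega B-B\Omega .
$$
Conjugation by $L$ and the map $\mathrm dL\mapsto\Omega$ have determinant one. For $i>j$, block $(i,j)$ of the right side is $\Omega_{ij}B_{jj}-B_{ii}\Omega_{ij}$, plus terms involving blocks of $\Omega$ farther from the diagonal. The absolute Jacobian is thus the product of $|\lambda_a-\lambda_b|$ over unordered pairs from different blocks. By (2) and (3), it is at least $(16e)^{-n^2}$.

By (F3), each of the two off-diagonal parts ranges over a set of volume at least $\frac12(c/\sqrt n)^d$. The diagonal blocks contribute at least $(c\varepsilon/n^3)^m(c\varepsilon)^\iota$. Multiplying these bounds and using $d\le n^2/2$ completes the proof. ∎

**Lemma B.3 (Share of One Program).** *Let $\mathcal X\subset\mathcal H$ be such that all averages of two or three of its points, with repetition, are Hurwitz. Let $\mathcal A$ be the set of $Y\in\mathcal G$ with $\|Y-Z\|_F\le\varepsilon\sqrt n$ for some $Z\in\mathcal X$. Put $q=n^2-2m$. Then $\mathcal A$ lies in a compact set of volume at most*
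$$
C^{n^2}n^{-n^2/2}\varepsilon^{(q+\iota)/2}.
$$

***Proof:*** *Step 1: a small bilinear form.* Assume $\mathcal A\ne\emptyset$, and fix $X\in\mathcal A$. For $f(Y)=\operatorname{tr}(Y^3)$,
$$
3\operatorname{tr}(XYZ+XZY)=f(X+Y+Z)-f(X+Y)-f(X+Z)-f(Y+Z)+f(X)+f(Y)+f(Z).
$$
Lemma B.1 applies to all averages of at most three points of $\mathcal A$. For $Y,Z\in\mathcal A$, the right side thus has modulus at most $(27+24+3)\cdot15n\varepsilon$.

Define
$$
\mathcal L(Y)=XY+YX-\frac{\operatorname{tr}Y}{n\varepsilon}I,\qquad \mathfrak b(Y,Z)=\operatorname{tr}(\mathcal L(Y)Z).
$$
The form $\mathfrak b$ is symmetric, and $|\mathfrak b|\le271n\varepsilon$ on $\mathcal A\times\mathcal A$. By bilinearity, the bound extends to $\mathcal B\times\mathcal B$, where $\mathcal B$ is the closed convex hull of $\mathcal A\cup(-\mathcal A)$. We may assume that $\mathcal B$ has nonempty interior.

*Step 2: its spectrum.* Complexify $\mathcal L$ and work in an eigenbasis of $X$. Each matrix unit $E_{ab}$ with $a\ne b$ is an eigenvector with eigenvalue $\lambda_a+\lambda_b$. On diagonal matrices, $\mathcal L$ acts as $2\operatorname{diag}(\lambda_a)-(n\varepsilon)^{-1}\mathbf 1\mathbf 1^\top$. This map has determinant
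$$
\chi\prod_a2\lambda_a,\qquad\chi=1-\sum_a\frac1{2n\varepsilon\lambda_a}.
$$
The number $\chi$ is real, and each $-1/\lambda_a$ has positive real part, so $\chi\ge1$. If $n$ is odd and $\lambda_*$ is the real eigenvalue, then also $2|\lambda_*|\chi\ge1/(n\varepsilon)$.

Discard the $2m$ eigenvalues $\lambda_a+\lambda_b$ with $a\ne b$ and $\lambda_b=\bar\lambda_a$. The product of the remaining $q$ eigenvalues has modulus at least
$$
(n\varepsilon)^{-\iota}\prod_{(a,b):\,\lambda_b\ne\bar\lambda_a}|\lambda_a+\lambda_b|\ \ge\ (n\varepsilon)^{-\iota}(16e)^{-n^2}. \tag{4}
$$
Here we used $|\lambda_a+\lambda_b|\ge|\operatorname{Im}\lambda_a-\operatorname{Im}\bar\lambda_b|$, (2) and (3).

In the Frobenius inner product, $\mathfrak b$ is represented by the self-adjoint operator $\hat{\mathcal L}(Y)=\mathcal L(Y)^\top$. It has the same singular values as $\mathcal L$. Let $\mathcal V$ be spanned by $q$ orthonormal eigenvectors of $\hat{\mathcal L}$ whose eigenvalues have the largest moduli. By (F1), $\Gamma=|\det(\hat{\mathcal L}|_{\mathcal V})|$ is at least the right side of (4).

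*Step 3: volume.* Put $\mathcal B_0=\mathcal B\cap\mathcal V$. Step 1 gives $\hat{\mathcal L}\mathcal B_0\subseteq271n\varepsilon\,\mathcal B_0^\circ$, with the polar taken in $\mathcal V$. By (F2) and $q\ge n^2/2$,
$$
\operatorname{vol}(\mathcal B_0)\le\Gamma^{-1/2}\Big(\frac{542\pi e\,n\varepsilon}{q}\Big)^{q/2}\le C^{n^2}n^{-n^2/2}\varepsilon^{(q+\iota)/2}.
$$
The projection of $\mathcal B$ onto $\mathcal V^\perp$ lies in a ball of radius $\sqrt n$ and dimension $2m\le n$. Since the central section is the largest, $\operatorname{vol}(\mathcal B)\le(2\sqrt n)^n\operatorname{vol}(\mathcal B_0)$. ∎

***Completion of the proof:*** As $\mathcal G$ is compact, the solutions of $X^\top P+PX=-I$ with $X\in\mathcal G$ satisfy $\kappa^{-1}I\preceq P\preceq\kappa I$ for a common $\kappa$. By Lemma 2.1, every matrix in $R\mathcal G$ is certified for $R>R_0=\sigma(\kappa)$. In the linear class, this holds for all $R>0$.

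Apply Lemma B.3 to the $K$ convex sets $R^{-1}X(\mathcal C_\tau)\subset\mathcal H$. By accuracy and (1), the corresponding sets $\mathcal A$ cover $\mathcal G$. Comparing volumes gives
$$
K\ge c^{n^2}\varepsilon^{m+\iota-(q+\iota)/2}=c^{n^2}\varepsilon^{-d}.
$$
For $n\ge3$ we have $d\ge2n^2/9$, so a change of $c$ gives the theorem. ∎

## Appendix C. Proof of Theorem 3.2

The first lemma is a standard entropy estimate for homogeneous spaces; compare [19].

**Lemma C.1 (Net of Orthogonal Factors).** *Fix block sizes $n_1,\dots,n_r\le3$ with sum $n$, and let $0<\eta\le1$. There is a set $\mathcal Q\subset O(n)$ with*
$$
|\mathcal Q|\le C^{n^2}\eta^{-\sum_{i<j}n_in_j}
$$
*and the following property. If $X=QBQ^\top$ with $Q$ orthogonal and $B$ block upper triangular, then $\|X-Q'(O^\top BO)Q'^\top\|\le2\eta\|X\|$ for some $Q'\in\mathcal Q$ and some $O\in\mathbb G=SO(n_1)\times\dots\times SO(n_r)$.*

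***Proof:*** Every element of $SO(n)$ is the exponential of a skew-symmetric matrix of norm at most $\pi$, and the exponential is 1-Lipschitz on skew-symmetric matrices. By a volume comparison, an $\eta$-separated subset of $O(n)$ has at most $2(1+2\pi/\eta)^p$ points.

Let $\mathcal Q$ be a maximal set whose cosets $Q'\mathbb G$ are pairwise more than $\eta$ apart. The group $\mathbb G$ has an $\eta$-separated subset of size at least $c^n\eta^{-\dim\mathbb G}$. Its products with $\mathcal Q$ are $\eta$-separated. This proves the size bound, because $p-\dim\mathbb G=\sum_{i<j}n_in_j$. Maximality gives $\|QO-Q'\|\le\eta$ for suitable $O$ and $Q'$, which proves the approximation. ∎

### C.1. Underdamped Matrices

A matrix in $\mathcal H_u$ has a real Schur form with $m$ blocks in $\mathcal K$, followed by $\iota$ negative scalars. For these block sizes, $\sum_{i<j}n_in_j=d$. The cone $\mathcal K$ is invariant under rotations. Lemma C.1 with $\eta=\varepsilon/2$, together with $d\ge2n^2/9$, proves (i).

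### C.2. General Hurwitz Matrices

By homogeneity, assume $\|X\|=1$. Put $\eta=\varepsilon/(n+4)$ and $\ell=\log(1/\eta)$. The *range* of a positive number is the interval $[2^j,2^{j+1})$ containing it.

*Step 1: moving away from singularity.* Take a real Schur form with the non-real eigenvalues first. Let $B$ be the trailing block that carries all real eigenvalues. If some Hurwitz matrix within distance $\eta$ of $B$ has a non-real eigenvalue, replace $B$ by it and repeat. Each repetition reduces the size of $B$ by at least two.

Suppose that $B$ is nonempty when this process stops. Let $W$ be its orthogonal polar factor. The matrices $B+sW$, $0\le s\le\eta$, are nonsingular. They are also Hurwitz. Otherwise, the first non-Hurwitz one would be a limit of Hurwitz matrices with real spectrum, and would therefore be singular. Replace $B$ by $B+\eta W$. By the stopping rule its spectrum is real, and its smallest singular value is at least $\eta$.

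In total, $X$ has changed by at most $n\eta$, so its norm is at most 2. Its real eigenvalues have moduli in $[\eta,2]$. We may triangularize $B$ orthogonally with these eigenvalues in any order, and group them into diagonal blocks. Each such block has norm at most 2 and inverse of norm at most $1/\eta$.

*Step 2: two real eigenvalues.* Consider a block $M(t,w,z)$ with eigenvalues $-\lambda,-\mu$, where $\lambda\le\mu$. After a reflection, $w\ge0$. We have $t=(\lambda+\mu)/2$, $t^2+w^2-\|z\|^2=\lambda\mu$, and
$$
(t+w\sinh\psi)^2+(t\sinh\psi-w)^2=(t^2+w^2)\cosh^2\psi .
$$
For $\psi\ge0$, the block thus lies in $\mathcal K_\psi$ if $|t\sinh\psi-w|<\sqrt{\lambda\mu}\cosh\psi$.

Define $\psi_0\in[0,C\ell]$ by $\sinh\psi_0=w/t$. Since $t\le\mu$, the mean value theorem shows that the condition holds for $\psi_0\le\psi<\psi_0+\sqrt{\lambda/\mu}$. Hence, for given ranges of $\lambda$ and $\mu$, all such blocks are covered by at most
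$$
C\ell\sqrt{\mu/\lambda} \tag{5}
$$
cones $\mathcal K_\psi$.

*Step 3: three separated real eigenvalues.* Consider the $3\times3$ matrices $Y$ with $\|Y\|\le2$, $\|Y^{-1}\|\le1/\eta$ and eigenvalues $-\lambda,-\mu,-\nu$, where $0<2\lambda\le\mu\le\nu/2$. We show that, for given ranges of $\lambda,\mu,\nu$, a list of at most
$$
C\ell^2/(\eta\mu) \tag{6}
$$
positive definite matrices contains a Lyapunov matrix for each such $Y$.

Let $G(s)=\operatorname{adj}(sI-Y)$ and $\varphi(s)=\det(sI-Y)$. We have $\|G(0)\|\le\min\{4,\lambda\mu\nu/\eta\}$, and $\|G(s)-G(0)\|\le C|s|$ for $|s|\le2$. At an eigenvalue $s$, the spectral projector is $G(s)/\varphi'(s)$, and $|\varphi'(s)|\ge\nu\max\{\mu,|s|\}/4$. Its squared norm is therefore at most
$$
C\Big(\frac{\lambda}{\eta\mu\nu}+\frac1{\nu^2}\Big)\le\frac{2C\lambda}{\eta\mu\nu}.
$$
Write $Y=-T\Lambda T^{-1}$, where $\Lambda=\operatorname{diag}(\lambda,\mu,\nu)$ and $T$ has unit columns. The norms of the rows of $T^{-1}$ are the norms of the projectors. Thus $\|T\|\le\sqrt3$ and $\|T^{-1}\|\le\kappa$, where $\kappa\ge1$ depends only on $\eta$ and the ranges, and $\kappa^2\le C\lambda/(\eta\mu\nu)$.

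Consider the symmetric matrices $H$ with $H_{ii}\in[1,2]$ and $|H_{ij}|\le\frac14\sqrt{\Lambda_{ii}/\Lambda_{jj}}$ for $i<j$. Both $H$ and $\Lambda^{-1/2}(\Lambda H+H\Lambda)\Lambda^{-1/2}$ are strictly diagonally dominant with positive diagonal. Hence every $P=T^{-\top}HT^{-1}$ is a Lyapunov matrix for $Y$, with eigenvalues in $[1/6,3\kappa^2]$. These matrices $P$ form a parallelepiped $\mathcal P_Y\subset\mathbb R^6$.

The measure $(\det P)^{-2}\mathrm dP$ is invariant under congruence. It therefore gives $\mathcal P_Y$ mass at least $c\lambda/\nu$. In eigenvalue coordinates $s_1\ge s_2\ge s_3$, the Jacobian is proportional to $\prod_{i<j}(s_i-s_j)\le s_1^2s_2$. So the set of all $P$ with eigenvalues in $[1/6,3\kappa^2]$ has mass at most
$$
C\int_{[1/6,\,3\kappa^2]^3}\frac{s_1}{s_3}\,\frac{\mathrm ds_1\,\mathrm ds_2\,\mathrm ds_3}{s_1s_2s_3}\le C\kappa^2\ell .
$$
Normalize the measure on this set. Each $\mathcal P_Y$ then has probability at least $c\eta\mu/\ell$, and (F4) proves (6).

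*Step 4: counting.* The classes of blocks in Steps 2 and 3 are invariant under rotations. We may therefore combine their covers with Lemma C.1, using $\mathcal K$ for the non-real pairs. The total error is at most $n\eta+4\eta=\varepsilon$.

It remains to choose the grouping. The counts below are for fixed block types and eigenvalue ranges, and omit a factor $C_n\ell^{m+1}$.

If $n$ is even, sort the real eigenvalues and pair consecutive ones. The product of the factors $\sqrt{\mu/\lambda}$ in (5) is at most $\sqrt{2/\eta}$. The count is $\eta^{-d-1/2}=\eta^{-(n-1)^2/2}$.

If $n$ is odd, first remove pairs of real eigenvalues with $\mu/\lambda<2$ for as long as possible. Each costs at most $C\ell$ in (5), and an odd number of eigenvalues remains. There are two cases.

- If one remains, use a scalar block. The count is $\eta^{-d}$.
- Otherwise, group the three with the largest moduli $\lambda<\mu<\nu$, and apply Step 3. Pair the others consecutively. Their moduli lie in $[\eta,\lambda]$, so they contribute at most $\sqrt{\lambda/\eta}$. There is one block of size three and there are $m-1$ of size two, so the exponent in Lemma C.1 is $d-2$. The count is
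$$
\eta^{-(d-2)}\cdot\sqrt{\frac\lambda\eta}\cdot\frac1{\eta\mu}=\eta^{-d}\,\frac{\sqrt{\lambda\eta}}{\mu}\le\eta^{-d}.
$$

For odd $n$, $d=(n-1)^2/2$. At most $C_n\ell^n$ combinations of block types and ranges occur. Summing over them proves (ii). ∎

## Appendix D. Proof of Theorem 4.1

A *box* is a set $(0,\delta_0)\times\mathcal O$, where $\mathcal O$ is an open ball in $\mathbb R^{n\times n}$.

**Lemma D.1 (Shrinking a Box).** *If a box is partitioned into finitely many semialgebraic sets, one of them contains a box.*

***Proof:*** Let $f(\delta,T)$ be the product of the nonzero polynomials describing the parts. Divide it by the largest power of $\delta$ that divides it. Then $f(0,\cdot)$ is not identically zero, so $f(0,T')\ne0$ for some $T'\in\mathcal O$. Thus $f$ has no zero on a sufficiently small box around $T'$. This box is connected, so every describing polynomial has constant sign on it. ∎

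Put $\sigma=2\sigma(4)$, with $\sigma(4)$ from Lemma 2.1. For $0<\delta<1$ and $\|T-I\|<1/2$, define
$$
\Sigma=\sigma\operatorname{diag}(\delta^{-2(n-1)},\dots,\delta^{-2},1),\qquad X_{\delta,T}=-T\Sigma T^{-1}.
$$
Lemma 2.1 with $P=T^{-\top}T^{-1}$ shows that each $X_{\delta,T}$ is certified.

Suppose that the theorem fails for some $\rho$. By (1) and (F5), there is a semialgebraic map $\tau(\delta,T)$ such that $X(\mathcal C_{\tau(\delta,T)})$ contains a matrix within distance $\rho$ of $X_{\delta,T}$. We will find two matrices in one such set whose midpoint is not Hurwitz.

*Step 1: a direction along which the tuning is constant.* By (F5) and Lemma D.1, $\tau$ is $C^1$ on a box, with derivative of rank less than $p$. The symmetric matrices with zero diagonal form a space of dimension $p$. At each point, some nonzero $\Xi$ in this space therefore satisfies
$$
\partial_T\tau(\delta,T)[T\Xi]=0 . \tag{7}
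$$
Put $N=\Sigma^{-1/2}\Xi\Sigma^{1/2}$, so that $N_{ij}=\delta^{j-i}\Xi_{ij}$. Scale $\Xi$ so that the strictly lower triangular part $N_-$ of $N$ has Frobenius norm one. Then
$$
\|\Xi\|_F\le\sqrt2\,\delta,\qquad\|N-N_-\|_F\le\delta^2 .
$$
Choose $\Xi(\delta,T)$ semialgebraically, and shrink the box so that it is continuous.

The map $N$ is bounded. Repeated use of Lemma D.1 gives nested boxes such that $N$ varies by at most $1/j$ on the $j$-th box. We may choose each ball with closure inside the preceding one, so the balls have a common point $T_0$. Then $N(\delta,T)$ has a limit $N_0$ as $(\delta,T)\to(0,T_0)$. This limit is strictly lower triangular and nonzero.

Let $i$ be the index of the first nonzero row of $N_0$, and let $a\in\mathbb R^{i-1}$ contain the first $i-1$ entries of that row. Fix $s_0>0$ with
$$
s_0^2\|a\|^2>4+12\rho/\sigma . \tag{8}
$$

*Step 2: two models with the same tuning.* For small $\delta$, Peano's theorem gives a solution of
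$$
\dot T=T\,\Xi(\delta,T),\qquad T(0)=T_0,
$$
on $[0,s_0]$, because $\|\dot T\|\le3\delta$. This solution tends uniformly to $T_0$ as $\delta\to0$. By (7), $\tau$ is constant along it.

One convex subset of $\mathcal H$ thus contains matrices $Y_0$ and $Y_1$ within distance $\rho$ of $X_{\delta,T_0}$ and $X_{\delta,T(s_0)}$. In particular, $Y_0+Y_1$ is Hurwitz.

Put $G=T_0^{-1}T$, $L_1=\Sigma^{-1/2}G\Sigma^{1/2}$ and $L_2=\Sigma^{1/2}G^{-1}\Sigma^{-1/2}$. Since $\Xi$ is symmetric, $\dot L_1=L_1N$ and $\dot L_2=-N^\top L_2$. Moreover,
$$
-T_0^{-1}(Y_0+Y_1)T_0=\Sigma^{1/2}Z\Sigma^{1/2},\qquad Z=I+L_1(s_0)L_2(s_0)+\Sigma^{-1/2}E\Sigma^{-1/2},
$$
with $\|E\|\le6\rho$. Along the solution, $N\to N_0$ uniformly. Hence, along a sequence $\delta\to0$,
$$
Z\to Z_0=I+e^{s_0N_0}e^{-s_0N_0^\top}+\operatorname{diag}(0,\dots,0,\vartheta),\qquad|\vartheta|\le6\rho/\sigma .
$$

*Step 3: the contradiction.* The characteristic polynomial of a real Hurwitz matrix has positive coefficients. So the sum of the principal $i\times i$ minors of $\Sigma^{1/2}Z\Sigma^{1/2}$ is positive. Divide this sum by $\Sigma_{11}\cdots\Sigma_{ii}$. The leading minor of $Z$ then has weight one, and all other minors have weight at most $\delta^2$. Hence the leading $i\times i$ minor of $Z_0$ is nonnegative.

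On the other hand, $N_0$ is strictly lower triangular and its first $i-1$ rows vanish. That minor therefore equals
$$
\det\begin{bmatrix}2I_{i-1}&-s_0a\\ s_0a^\top&2-s_0^2\|a\|^2+\vartheta'\end{bmatrix}=2^{i-1}\Big(2+\vartheta'-\tfrac12s_0^2\|a\|^2\Big),
$$
where $\vartheta'=\vartheta$ if $i=n$, and $\vartheta'=0$ otherwise. By (8), it is negative, a contradiction. ∎
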